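# A Note on Computational Complexity of Kill-all Go with Handicap

Claude

*Autonomous unpublished manuscript*

## Abstract

In Kill-all Go, White wins by making one living group, and Black wins by preventing this. We ask how one-sided a hard position can be. An $n\times n$ position is promised to be won by one player even if the opponent may make $k$ extra moves at any time, and the task is to name the winner. For every fixed $0<\varepsilon<2$ we prove the following. (i) With Chinese rules, the task is PSPACE-hard for $k=n^{2-\varepsilon}$. (ii) With Japanese rules, where endless play counts as a failure to live, it is EXPTIME-complete for the same $k$, and for some constant $C$ it has no polynomial-time algorithm for $k=n^2/\log^C n$. (iii) With either ruleset, it can be solved in polynomial time for $k\ge 2n^2$.

***Index terms:*** Kill-all Go, handicap, capturing race, PSPACE-hard, EXPTIME-complete

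## 1 Introduction

Kill-all Go is played like Go, except that White only needs one living group and Black has to deny it. Black normally receives handicap stones, and the number of extra moves needed to reverse the result is a natural measure of a player's lead.

Zhang [12] proved that deciding the winner of a position is PSPACE-hard with Chinese rules and EXPTIME-complete with Japanese rules. Play in those positions follows forced sequences, where one missed reply loses. In this note we show that both results survive when the winner's lead is almost as large as the area of the board. For Japanese rules, we locate the lead at which the problem becomes easy up to a polylogarithmic factor, without any complexity assumption.

We use the following rules. The input is a legal position with no history, and White is to move. A *group* is a maximal connected set of stones of one colour. Suicide is forbidden. A pass is a move and does not end the game. With *Chinese rules*, a stone may not recreate any earlier board. With *Japanese rules*, it may not recreate the board that stood before the preceding move.

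A *region* is a maximal connected set of points without white stones. It is *vital* to a white group if all its vacant points are liberties of that group. A nonempty set of white groups is *living* if each member has two vital regions that border only on members of the set. Such groups cannot be captured even if White always passes [1]. White wins if he obtains living groups, and Black wins otherwise.

A player with *handicap* $k$ has $k$ extra moves. Each may be played immediately after any of that player's moves, and Black may also use them before White's first move. A *turn* is a move together with the extra moves that follow it. A position is *$k$-safe* for a player who wins although the opponent has handicap $k$. Our problem is:

> **$k$-Handicap Kill-all Go.** Given an $n\times n$ position that is $k(n)$-safe for one of the players, decide which one.

Values of $k$ are rounded down. The case $k=0$ is the problem of [12].

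## 2 Related Work

Lichtenstein and Sipser [5] proved Go to be PSPACE-hard. Robson [6, 7] proved it EXPTIME-complete with Japanese rules, using kos as the variables of a positive formula. Crâşmaru and Tromp [3] treated ladders, and Wolfe [11] treated endgames. Saffidine et al. [8] conjectured the two results on Kill-all Go that Zhang [12] later proved. Benson [1] characterized unconditional life, which is also the goal used by Kill-all solvers [9]. We know of no earlier hardness result for Go in which either possible winner can give away many moves.

Several of our parts are borrowed. Forcing a connection by a series of threats goes back to Even and Tarjan [4]. The switches follow [5]. The tests, the crossover and the use of a capturing race to decide life follow [12]. Two paths leading to the same kos are used in [7, 12].

These parts do not give our result by repetition alone. Placing copies of a position side by side protects White against extra moves, but it does nothing for Black. With Japanese rules, a move in one copy is also a ko threat for every other copy. We therefore use one large capturing race to add up the results of many copies, and a formula game in which ko threats are of no use to White.

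## 3 Complexity of Kill-all Go with Chinese Rules

### 3.1 Overview of the Reduction

We turn a quantified Boolean formula into a local position, called a *machine*. In a machine, White tries to join a group $G$ to a *reservoir*, which is a white group with many liberties. We attach many copies of the machine to $G$, and we put $G$ into a capturing race with a black group $H$. If the formula is true, White collects enough reservoirs to win the race. If it is false, he gains reservoirs only where he spends extra moves, and these are too few.

A machine is described by a *chase graph*. This is an acyclic directed graph along which a token moves from a starting arc. Its nodes are of the following kinds.

- A *step* has one incoming and one outgoing arc. It becomes *marked* when the token passes.
- A *merge* has two incoming arcs and one outgoing arc.
- A *White switch* or *Black switch* has one incoming and two outgoing arcs. Its owner chooses between them.
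- A *test* has one incoming arc and is *linked* to a step. The token game ends there, and White wins if and only if that step is unmarked.

Each step has at most one link. The arcs and links must be drawn in the plane without crossings, with the start on the outer face. By inserting steps, we assume that every arc has a step at one of its ends.

### 3.2 Gadgets

**Wall.** All points not used by a gadget form the *wall*, shown as `#`. It consists of black stones and one-point eyes, and each of its groups has at least two eyes. A black stone connected to the wall is *permanent*. A point outside the wall is *ordinary* if it is adjacent to a wall stone. Black can always play on a vacant ordinary point: her stone is permanent, and the resulting board is new.

**Wires and contacts.** A *wire* is a thin, possibly branching, white group on ordinary points. A *pocket* is a vacant point adjacent to one wire and three wall stones. Every wire has six pockets, except that a reservoir has $L$ pockets, where $L$ is large.

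A *contact* is a vacant ordinary point between two or three wires. We denote it by the list of these wires, such as $\langle e,f\rangle$. Each arc of the chase graph is a wire, and the starting arc is $G$. Below, every occurrence of $R$ is a new reservoir, and $S$, $T$, $M$ are wires private to the gadget.

```
# # # # #      # # W # #      #  e  #  #  #
W W W W W      W W p W W      #  e  e  e  #
# # . # #      # # # # #      f1 p1 d  p2 f2
# # # # #                     #  #  R  #  #
```
*Figure 1: A pocket, a contact, and a switch block. In the block, $e,f_1,f_2,R$ are white, $d$ is black, and $p_1,p_2$ are vacant. We count $p_1,p_2$ as contacts.*

Each gadget has a *main line* of play, which starts when its incoming wire has been joined to $G$.

**Step gadget.** For incoming wire $e$ and outgoing wire $f$, the contacts are $p=\langle e,f,S\rangle$ and $y=\langle S,R\rangle$. The main line is W-$p$, B-$y$. On the board, a step counts as marked when $y$ is black.

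**Merge gadget.** For incoming wires $e_1,e_2$, the contacts are $p_1=\langle e_1,f\rangle$, $p_2=\langle e_2,f\rangle$ and $y=\langle f,R\rangle$. The main line from $e_i$ is W-$p_i$, B-$y$.

**White switch gadget.** This is the switch block. The main line is W-$p_i$, B-$p_{3-i}$, where White chooses $i$. Black's move makes $d$ permanent.

**Black switch gadget.** This is a switch block whose top wire is $M$, with further contacts $p=\langle e,M\rangle$, $y_1=\langle f_1,R\rangle$ and $y_2=\langle f_2,R\rangle$. The main line is W-$p$, B-$p_{3-i}$, W-$p_i$, B-$y_i$, where Black chooses $i$.

**Test gadget.** The contacts are $p=\langle e,T\rangle$ and $q=\langle T,R\rangle$. The wire $T$ also runs along the link and touches the contact $y$ of the linked step, which thus becomes $\langle S,R,T\rangle$. If that step is marked, the main line is W-$p$, B-$q$.

**Crossover gadget.** Suppose that part of a chase graph is drawn with all arcs descending and that arcs $e,e'$ cross. We replace the crossing by Figure 2.

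```
       e              e'
       |              |
  ....step          step....
  :       \        /       :
  :         merge          :
  :           |            :
  :      White switch      :
  :        /      \        :
test----Black    Black----test
        switch   switch
          |        |
          e'       e
```
*Figure 2: A crossover gadget. Dotted lines are links.*

The graph remains acyclic, so the token enters the crossover at most once. If it enters along $e$, only the left step is marked. White must then go right, or Black wins at the left test. Black must then continue along $e$, since the right test is a win for White. The case of $e'$ is symmetrical.

### 3.3 Strategies in a Machine

A *route* is a simple path of non-wall points that leaves $G$ and reaches a reservoir of the machine without returning to $G$. The machine is *sealed* if every route contains a permanent stone. The capturing race will use machines only through the following two properties.

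- A machine is *white* if White, moving first in an untouched copy, can join $G$ to a reservoir, provided that Black makes no extra move and $G$ is not captured. Moreover, with at most five exceptions, Black's moves during this play lie in that copy and off its pockets. This count includes her answer to his last move.
- A machine is *black* if Black has a strategy that does the following until the machine is sealed. It answers each single white move in the machine by a move there, which either adds a permanent stone or takes a ko after White has taken one. When White's turn was spent elsewhere, the strategy may be asked for a *free move*, and it then puts a permanent stone on a contact.

**Lemma 1.** *Suppose that the contacts of a chase graph are vacant, its wires have at least five vacant pockets each, and White wins its token game. If White is to move, Black makes no extra move and $G$ is not captured, then White joins $G$ to a reservoir. At most four black moves are off the main lines, including her answer to his last move.*

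*Proof.* White follows his strategy for the token game. If Black does not answer at $y$ in a step or merge, he plays there. The same holds for $y_i$ in a Black switch.

If she does not answer at $p_{3-i}$ in a White switch, he plays there and captures $d$. Black cannot play at $d$, because the adjacent white groups have other liberties. White then connects at $d$.

If she answers $p$ in a Black switch with neither $p_1$ nor $p_2$, he chooses $i$ with $y_i$ vacant and plays $p_i$. He then gets either $y_i$, or $p_{3-i}$ followed by $d$.

If she never deviates, the token reaches a test whose step is unmarked. White plays $p$ and then one of $y$ and $q$.

In all cases he needs at most three moves after her first move off the main lines. The pockets keep the wires from being captured. Each of his stones goes on a point that has never held a white stone, so no repetition rule applies. ∎

For Black's strategy, she keeps a list of disjoint *pairs* of vacant contacts. When White plays one point of a pair, she plays the other and deletes the pair. A route is *blocked* if it contains a permanent stone or both points of a pair. Her answers in pairs keep blocked routes blocked.

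We call the play in a chase graph $\Gamma$ a *run*. The run is *closed* if every route starting in $\Gamma$ is blocked. It is *open* at arc $e$ if:

(a) every route starting in $\Gamma$ is blocked or passes from $e$ into the gadget ahead;

(b) stones have been played on contacts of $\Gamma$ only in main lines and pairs, and no pair meets a gadget that the token can still reach;

(c) Black wins the token game from $e$.

The position after the first two moves of a Black switch also counts as open. There, $p_i$ is the only way ahead.

**Lemma 2.** *In an open run, Black can answer a main-line move or a move in a pair so that the run is open or closed. After any other single white move, or with a free move, she can close it by playing on a contact.*

*Proof.* Black follows her strategy for the token game. After the main line of a step or switch, every exit other than the chosen outgoing wire leads to a permanent stone.

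After a merge entered from $e_i$, there is one further exit, through $p_{3-i}$. The wire $e_{3-i}$ comes from a step, so it touches only $p_{3-i}$ and the contact $p$ of that step. Black pairs these two contacts. They are vacant and unpaired by (b), and the token cannot reach them again because the graph is acyclic.

At a test, the linked contact $y$ is black by (c), so B-$q$ closes the run.

Now suppose that White plays elsewhere, or that Black has a free move. Unless the gadget ahead is a White switch, it is entered through one vacant contact, and Black plays there. At a White switch, both outgoing wires lead to steps. The contact $p$ of at least one of these steps is still vacant, say the one after $f_2$. Black plays $p_1$, making $d$ permanent, and pairs $p_2$ with that contact. ∎

In a closed run, Black uses a free move to fill one point of a pair and deletes the pair. She does the same after a white move that needs no answer. When no pairs remain, the machine is sealed. Hence the machine of a chase graph is white if White wins the token game, and black otherwise.

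### 3.4 The Capturing Race

**Capturing race gadget.** This gadget is shown in Figure 3. The black group $H$ is a long path with $D$ liberties. It is enclosed by a white group $E$, except at one end, where it touches a stone $g$ of $G$. The path may be folded with right-angle bends, and each of its stones touches $E$. The group $E$ also has a wire-shaped tail with $2D$ pockets. The tail ends at a corner of a $3\times3$ white ring, whose centre is an eye.

```
# # E E E E E E E E E E #
G g H H H H H H H H H E #
# # E E . E E E . E E E #
# # # E E E # E E E # # #
```
*Figure 3: A capturing race gadget with $D=2$. The tail of $E$ is not shown.*

**Layout.** Let $\sigma$ be the number of wires, contacts and blocks in a machine. They form a plane graph of maximum degree four. Such a graph has an orthogonal drawing on an $O(\sigma)\times O(\sigma)$ grid with the same embedding, computable in polynomial time [10].

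Magnify this drawing by a factor $\lambda$. Put the patterns of Figure 1 at its vertices, and let wires branch only in T-shapes. Draw each reservoir as a serpentine with an even number $L=\Theta(\lambda^2)$ of pockets. Each face has room for two eyes of the wall. Arrange $m$ copies of the machine in a square array, and let $G$ be a comb that joins them to $g$.

Let $a=O(\lambda\sigma^2)$ bound the number of non-wall points per copy outside the reservoirs and their pockets, including its share of $G$. Let $b\ge L$ bound the number of all non-wall points of a copy. We choose $\lambda=\Theta(\sigma^2)$ so that $L\ge250a$, and then we can take $b=O(\sigma L)$. For a handicap $k\ge1$, put

$$t=\lceil 52kb/L\rceil,\qquad m=14t,\qquad D=tL/2 .$$

Thus $k\le t=O(k\sigma)$. Finally, give the outer wall $N+k$ *spare eyes* beyond its two, where $N$ is the number of non-wall points. Everything fits in a square of area $O(m\lambda^2\sigma^2)=O(k\sigma^7)$, and a larger board can be padded with wall.

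**Special points.** All points of $G$ and of the machines are ordinary, except the points $d$ and, in Section 4, the points $v$. We call these *special*. They have the following property:

(∗) The neighbours of a special point $x$ are ordinary and touch no other special point. One of them, $x^+$, is cut off from all other special points by $x$ and the wall.

Indeed, $x^+$ is the first stone of the adjacent reservoir. Once $H$ is permanent, we count it as wall. Then the eye of $E$ is one more special point satisfying (∗), and all other points of the race gadget are ordinary.

**Lemma 3.** *Let $Z$ consist of ordinary and special points, and let all its neighbours outside $Z$ be permanent stones or stones of $H$. Suppose that White has handicap $k$ and that $H$ is not captured. Then Black can cover $Z$ with permanent stones in at most $|Z|+k$ rounds. A round takes at most three turns and at most one spare eye.*

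*Proof.* A round is abandoned if White makes an extra move. We show that every other round adds a permanent stone to $Z$. Note that $Z$ has a vacant point until it is covered, since every group has a liberty.

If an ordinary point of $Z$ is vacant, Black fills it. Otherwise she fills a spare eye. White's answer cannot vacate any point of $Z$, so some special point $x\in Z$ is vacant both before and after that answer. Black plays at $x$. The resulting board is new, because $x$ has been vacant ever since the spare eye was filled.

If $x$ has a black neighbour, her stone is permanent. Otherwise $x^+$ is white, and by (∗) its group has no liberty but $x$, so it is captured. If two or more ordinary points are vacated, White cannot refill them in one move. If only $x^+$ is vacated, playing there would be an immediate ko recapture, which both rulesets forbid. In either case Black fills an ordinary point next. ∎

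**Lemma 4.** *There is a constant $c$ with the following property, for either ruleset. Given a machine of size $\sigma$ and integers $k\ge1$ and $n$ with $n^2\ge ck\sigma^7$, we can construct an $n\times n$ position in time polynomial in $n$. It is $k$-safe for White if the machine is white, and $k$-safe for Black if the machine is black.*

*Proof.* We use the position above.

(1) *The machine is white.* White picks an untouched copy and tries to join a reservoir to $G$ there. If Black makes an extra move, he abandons this attempt. He repeats until he has joined $t$ reservoirs, which takes at most $t+k$ attempts.

Call a black move *stray* if it is an extra move or one of the five exceptions in an attempt. There are at most $5(t+k)+k\le11t$ stray moves. So at most $(t+k)+11t<m$ copies are ever touched. An untouched copy is therefore always available, and its first contact is a liberty of $G$.

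White now fills the liberties of $H$. This takes at most $D$ moves, during which Black makes at most $D+k$ moves. The group $E$ and the reservoirs joined to $G$ each started with $tL$ pockets in total, and

$$tL-11t-(D+k)\ge t(L/2-12)>0 .$$

Hence neither $E$ nor $G$ is captured. Thus $H$ gains no liberties, and White captures it.

Black then has at most $k+1$ moves. White answers on a vacant point of the former path of $H$, other than its far end. This stone joins $E$ and cuts off a region containing the far end. That region borders only on $E$, and all its points touch $E$. Together with the eye in the tail, it makes $E$ living.

(2) *The machine is black.* After each white turn that contains an extra move, Black gives up all copies in which White played during that turn. She gives up at most $2k$ copies in all. Call a copy *active* if it is neither sealed nor given up.

In the first stage, Black answers a white move in an active copy by the strategy for that copy. After any other white turn, she makes a free move in some active copy. There are at most $ma$ free moves, since each fills a contact. So White plays at most $ma+2k$ stones on the liberties of $H$ during this stage.

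The second stage begins when no copy is active. Let $Z$ be the set of points that can be reached from $g$ without crossing $H$ or a permanent stone. It contains no reservoir point of a sealed copy, so $|Z|\le ma+2kb$. Black applies Lemma 3 to $Z$, and White makes at most $3(|Z|+k)+k+1$ moves meanwhile. Over both stages, the number of stones he can place on the liberties of $H$ is at most

$$4ma+6kb+6k+1\le 56ta+13kb<tL/2=D .$$

Therefore $H$ survives until Black occupies $g$, which makes $H$ permanent.

In the third stage, Black applies Lemma 3 to all remaining non-wall points. She has never played next to $H$ inside $E$, so these points can be treated as ordinary. At the end there are no white stones, and White can only pass.

The first stage can last forever only if White keeps taking kos. Even then he never has a living group: if he started passing at any moment, this strategy would capture all his stones. ∎

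### 3.5 The Reduction and an Example

Take a quantified Boolean formula in prenex form, with negations only on variables. Draw one diamond for each variable, in a descending chain. A diamond consists of a switch, a step on each branch, and a merge. The switch is White's for an existential variable and Black's for a universal one. The left branch sets the variable to true, and the right branch sets it to false.

Below the chain, draw the quantifier-free part as a circuit with descending arcs, directed from its output to the literals. An OR gate is a White switch and an AND gate is a Black switch. Arcs with a common destination are combined by merges, and crossings are replaced by crossovers.

Each literal ends in a test, linked to the step on the branch that makes the literal false. Place the tests on one horizontal line, in an order that lets the links pass as nested curves around the two sides of the circuit. A test is won by White exactly when its literal is true. So White wins the token game exactly when the formula is true.

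For example, consider $\exists x_1\forall x_2\,(x_1\vee x_2)\wedge(x_1\vee\neg x_2)$. White goes left in the first diamond, which leaves the step linked to the test for $x_1$ unmarked. Black chooses $x_2$ and a clause, and White then steers the token to that test.

The size $\sigma$ of the machine is polynomial in the size of the formula. We apply Lemma 4 with $k=n^{2-\varepsilon}$ and $n=\lceil(c\sigma^7)^{1/\varepsilon}\rceil$, and we obtain the following theorem.

**Theorem 1.** *For every fixed $0<\varepsilon<2$, the problem $n^{2-\varepsilon}$-Handicap Kill-all Go with Chinese rules is PSPACE-hard.*

## 4 Complexity of Kill-all Go with Japanese Rules

### 4.1 Overview of the Reduction

We keep the capturing race and build a stronger machine. As in Robson's proof, kos represent Boolean variables, which White switches on and Black switches off. White can use other copies as ko threats, so Black's strategy must not depend on any ko restriction for him. This is part (ii) of the next lemma.

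**Lemma 5.** *Fix a language in EXPTIME. From a word $w$ we can compute in polynomial time two monotone circuits $A,B$ on the same variables, with $B\le A$, and an initial assignment, such that the following hold.*

*(i) Let $w$ be in the language. Suppose that White and Black alternately switch one variable on and off, White first, and neither may undo the preceding move. Then White can make $B$ true with each of his moves, and after finitely many rounds $A$ is true when he is to move.*

*(ii) Let $w$ not be in the language. Then the initial assignment lies in a set $U$ of assignments on which $A$ is false. Whenever switching on a variable in a member of $U$ makes $B$ true, switching off some other variable gives a member of $U$.*

*Proof.* EXPTIME equals alternating polynomial space [2]. Take an alternating polynomial-space Turing machine for the language, in which each non-halting configuration $s$ has two successors $s_1,s_2$.

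The *nodes* are the configurations, together with two auxiliary nodes $[s,1],[s,2]$ for each universal $s$. We code them by bit strings of a common polynomial length. The *triples* are the following, with their entries in any order:

- $(s,s_i,s_i)$, for existential $s$ and $i=1,2$;
- $(s,[s,1],[s,2])$ and $([s,i],s_i,s_i)$, for universal $s$ and $i=1,2$.

A configuration is *good* if the Turing machine accepts from it, and $[s,i]$ is good if $s_i$ is good. All other strings are *bad*. Give a good configuration twice the least height of an accepting tree as its *rank*, and give $[s,i]$ the rank of $s_i$ plus one. Two facts follow directly:

- Every good node, except an accepting configuration, lies in a triple whose other two entries are good and have smaller rank.
- No triple has exactly one bad entry.

A *state* consists of three strings $X_1,X_2,X_3$ and a pointer $j\in\{1,2,3\}$. Each bit is represented by two variables, one for each value, of which exactly one is true. The pointer is represented by $z_1,z_2,z_3$, of which only $z_j$ is false. Initially $j=1$, and $X_1$ is the starting configuration.

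By pushing negations to the inputs, we obtain monotone circuits $\mathrm{Tri}$ and $\mathrm{Acc}_i$ of polynomial size. When every bit has exactly one true variable, they say that $(X_1,X_2,X_3)$ is a triple and that $X_i$ is an accepting configuration. Let $\mathrm{Dbl}_i$ say that some bit of $X_i$ has both variables true, and let $P_j=\bigwedge_{i\ne j}z_i$. Define

$$A=z_1z_2z_3\ \vee\ \bigvee_i \mathrm{Dbl}_i\ \vee\ \bigvee_j (P_j\wedge \mathrm{Acc}_j),$$

$$B=(z_1z_2z_3\wedge \mathrm{Tri})\ \vee\ \bigvee_{i\ne j}(P_j\wedge \mathrm{Dbl}_i).$$

Clearly $B\le A$. In a state with pointer $j$, the circuit $A$ is true exactly when $X_j$ is accepting. White has two ways to make $B$ true from this state.

- He switches on the second variable of a bit outside $X_j$. To make $A$ false, Black must switch off the old variable of that bit. The bit has then changed.
- If the strings form a triple, he switches on $z_j$. To make $A$ false, Black must switch off another $z_i$. The pointer has then moved.

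For (i), White rewrites the two other strings to form a triple with $X_j$ whose other entries are good and have smaller rank. He changes each bit at most once, and then he switches on $z_j$. The rank at the pointer decreases each time, so he reaches an accepting configuration. He never undoes Black's last move. Indeed, after the pointer moves, one of the other strings has higher rank, so he changes a bit next.

For (ii), let $U$ be the set of states in which $X_j$ is bad. Changing a bit outside $X_j$ stays in $U$. If White switches on $z_j$ in a triple, Black moves the pointer to another bad entry. ∎

### 4.2 Gadgets

**Ko gadget.** Each variable has one ko block, shown in Figure 4. The variable is false when $v$ is black and $u$ is vacant. It is true when $u$ is white and $v$ is vacant. The point $u$ is ordinary, and $v$ is special.

```
#  #  K1 #  #
#  u  v  R  R
#  #  K2 #  #
```
*Figure 4: A ko block. The wires $K_1,K_2,R$ are white.*

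We add a new kind of final node to chase graphs, the *ko leaf*, where White wins if and only if a given variable is true. For incoming wire $e$, its contacts are $p=\langle e,K\rangle$, $r=\langle K,S\rangle$ and $y=\langle S,R\rangle$. Here $K$ is one of the wires $K_1,K_2$ of that variable's block.

Lemma 1 extends to ko leaves. If the variable is true, the main line is W-$p$, B-$v$, W-$r$, B-$y$, W-$u$. If Black omits her first reply, White connects at $v$. If she omits her second, he connects at $y$. After W-$u$, she cannot retake the ko at once, and White connects at $v$.

Lemma 2 also extends. If the variable is false, Black answers W-$p$ at $u$, which makes $v$ permanent, and she pairs $r$ with $y$. This closes the run. A white move at a point $u$ is not a main-line move for the purposes of Lemma 2, so Black can answer it by closing the run.

**Selection gadget.** The machine has two chase graphs $\Gamma_1,\Gamma_2$, shown in Figure 5. The graph $\Gamma_i$ starts at $G$, passes two steps $s_{i1},s_{i2}$, and then enters a Black switch.

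One branch of this switch leads to a circuit, which is $A$ for $\Gamma_1$ and $B$ for $\Gamma_2$. The circuits are drawn as in Section 3.5, on opposite sides of the row of ko blocks, and they end in ko leaves. The other branch leads to a White switch with two tests. These are linked to the first two steps of the other graph.

```
                       +---------------------------+
                       |                           |
 +---s11----s12---Black switch---circuit A         |
 |    :      :                    | | | |          |
 |   test   test                  | | | |          |
 G      \   /                    ko blocks         |
 |   White switch------+          | | | |          |
 |                     |          | | | |          |
 +---s21----s22---Black switch---circuit B         |
      :      :                                     |
     test   test                                   |
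        \   /                                      |
     White switch----------------------------------+
```
*Figure 5: The machine for Japanese rules. Inserted steps are not shown.*

White wins the token game on $\Gamma_i$ exactly when its circuit is true and at most one of the first two steps of the other graph is marked. The graphs have disjoint sets of contacts, where the contact $y$ of a step belongs to the graph containing that step.

### 4.3 Strategies in the Machine

**If $w$ is in the language, the machine is white.** When $A$ is true at White's turn, he applies Lemma 1 to $\Gamma_1$. Otherwise he takes a ko as in Lemma 5(i), making both $A$ and $B$ true. If Black takes a ko of this copy, he continues in the same way. This happens only finitely often.

Any other black move leaves the true variables true, and it occupies a contact of at most one graph. White applies Lemma 1 to a graph whose contacts are all vacant. Its circuit is true, and at most one step of the other graph is marked, so he succeeds. Black has made at most $1+4$ exceptional moves.

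**If $w$ is not in the language, the machine is black.** The *opening* lasts while both runs are open and neither has passed its second step. During the opening, the assignment lies in $U$ after each black move, so both circuits are false. Black proceeds as follows.

(1) White makes the main-line move in a run. Black answers on the main line. If this marks $s_{i2}$, the opening ends. Black can now win the token game on the other graph at its two tests, whatever the kos are.

(2) White takes a ko. There are three cases.

(2.1) Neither run has started, and $B$ is true. Black takes another ko as in Lemma 5(ii). This is legal, and the opening continues.

(2.2) Neither run has started, and $B$ is false. Black closes the run on $\Gamma_1$. The run on $\Gamma_2$ is still open.

(2.3) Some run, say on $\Gamma_i$, has passed its first step. Black plays on the contact $y$ of $s_{i2}$. She pairs the contact $p$ of $s_{i2}$ with the contact $p$ of the following Black switch. This closes the run on $\Gamma_i$. It also marks $s_{i2}$, so the other run is open whatever the kos are.

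(3) White makes any other move, or Black has a free move. At least one graph has had none of its contacts taken by this white move. Black leaves the run on that graph open and closes the other run.

After the opening, at most one open run relies on the kos. Black answers a move on a contact in the run to which that contact belongs, using Lemma 2. She answers a move at a point $u$ by closing the run that relies on the kos. When these rules require no answer, or she has a free move, she closes an open run or fills a point of a pair. Once both runs are closed and no pairs remain, the machine is sealed.

The size $\sigma$ is polynomial in $|w|$, so Lemma 4 gives EXPTIME-hardness for $k=n^{2-\varepsilon}$ as in Section 3.5. The problem is also in EXPTIME. Under the promise, the answer is the winner of the game without handicap, and that is a reachability game with exponentially many states.

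We can push $k$ further. By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^{|w|})$. For this language, $\sigma\le|w|^\gamma$ for some constant $\gamma$ and all long $w$. Put

$$n=2^{\lceil\sqrt{|w|}\rceil},\qquad C=14\gamma+1,\qquad k=n^2/(\log_2 n)^C .$$

For long $w$ we have $k\ge1$ and $n^2\ge ck\sigma^7$. A polynomial-time algorithm for this handicap would decide the language in time $2^{O(\sqrt{|w|})}$, which is impossible. This proves the following theorem.

**Theorem 2.** *For every fixed $0<\varepsilon<2$, the problem $n^{2-\varepsilon}$-Handicap Kill-all Go with Japanese rules is EXPTIME-complete. Moreover, there is a constant $C$ such that $(n^2/\log^C n)$-Handicap Kill-all Go with Japanese rules has no polynomial-time algorithm.*

## 5 Complexity of Kill-all Go with Handicap $2n^2$

We now show that the exponent 2 cannot be exceeded. Let $n\ge3$, and suppose that White has no living groups. We claim that Black wins with handicap $2n^2$.

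She starts before White's first move and follows Benson's procedure [1]. While some white group has at most one vital region, she captures it by filling its liberties, leaving those in the vital region until last. These moves are legal, since each region keeps a vacant point until the capture.

The points of captured groups stay vacant and touch no surviving white group. Every region in which she has played merges with such points, so it is not vital to any survivor. If white groups survived the procedure, their vital regions would therefore be untouched, and they would have been living at the start. Hence she captures all white stones.

If two nonadjacent points are now vacant, she fills all other points. Every black group then has both points as liberties, and White can only pass. Otherwise at most two points are vacant, and she leaves just one, say $x$. She has used at most $n^2$ moves so far.

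In the latter case, White's only way to place a stone is to play at $x$ and capture everything. If he does, Black reserves two nonadjacent points that are neither $x$ nor next to it. She fills all other points, capturing $x$ on the way, with fewer than $n^2$ moves.

Repetition rules cannot stop her. The earlier boards that contain black stones have distinct numbers of them, so at most one of her choices is forbidden at each move. When she has only one choice, it produces a board with no white stones and two nonadjacent vacant points, which has not occurred before.

Thus for $k\ge2n^2$, a position is $k$-safe for White exactly when he already has living groups. The procedure above tests this in polynomial time.

**Theorem 3.** *With either ruleset, $k$-Handicap Kill-all Go can be solved in polynomial time when $k\ge2n^2$.*

## 6 Conclusion

Both hardness results of [12] hold for positions in which the winner can give away $n^{2-\varepsilon}$ moves at moments chosen by the opponent. With Japanese rules, the handicap at which the problem becomes polynomial lies between $n^2/\log^C n$ and $2n^2$.

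We leave three questions open. First, is the problem polynomial for $k=\delta n^2$ with every fixed $\delta>0$? Second, can Theorem 1 be raised above PSPACE for the same handicap? Third, in the Japanese positions won by Black, White cannot live but can prolong the ko fights forever. Does Theorem 2 remain true if Black is promised to capture all white stones in finitely many moves?
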